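\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath, amsthm}
\usepackage{listings}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\var}[1]{\texttt{#1}}
\newcommand{\alloc}{\texttt{allocate}}
\newcommand{\myfree}{\texttt{free}}
\newcommand{\trypop}{\texttt{try\_pop}}
\newcommand{\trypush}{\texttt{try\_push}}
\newtheorem{result}{Result}

\begin{document}

\title{Constant-Time Fixed-Size Allocation and Free\\ without a Universal Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Our aim is a short, self-contained proof of a theorem of Blelloch and Wei:
$p$ asynchronous processes can allocate and free fixed-size blocks of two or
more words in $O(1)$ worst-case time, with pointer-width read, write and CAS
and $\Theta(p^2)$ words of metadata, as long as $\Theta(p^2)$ blocks are left
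unallocated. The original proof combines a universal construction, a
simulation of LL/SC, and a recursive use of the allocator. Ours needs none of
the three. Processes serve one another's requests from an ordinary lock-free
stack and stop after $6p$ attempts, and a counting argument shows that this is
always enough. In addition, our allocator never reads a block that the user
holds.
\end{abstract}

\section{Introduction}

A concurrent linked data structure can be no faster in the worst case than the
allocator that supplies its nodes. In the \emph{fixed-size allocation problem},
processes share $m$ blocks of equal size, each of which is either \emph{live}
or \emph{available}. All blocks start out available. The operation \alloc{}()
picks an available block, makes it live and returns it. The operation
\myfree{}$(b)$, which may only be called on a live block $b$, makes $b$
available again.

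We give a new proof of the following theorem of Blelloch and
Wei~\cite{bw-alloc}, stated here with an explicit constant.

\begin{result}[Fixed-size Allocate/Free]\label{result:alloc}
Let $p$ processes share $m>11p^2$ blocks of $k\ge 2$ words each. There is an
implementation of \alloc{} and \myfree{} such that
\begin{enumerate}
\item a block is referred to by its plain address, \label{item:ref}
\item every operation takes $O(1)$ time in the worst case, \label{item:time}
\item every execution that keeps fewer than $m-11p^2$ blocks live is
  linearizable (in particular, \alloc{} never runs out of blocks),
  \label{item:live}
\item the metadata occupies $\Theta(p^2)$ words, and \label{item:space}
\item the only atomic instructions are pointer-width read, write and CAS.
  \label{item:atomics}
\end{enumerate}
\end{result}

Every value that our allocator stores in shared memory is a block address or
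null, so there are no tags or sequence numbers of any length. We also obtain
one property that the original algorithm lacks: the allocator does not access
a block, even to read it, while the user holds it.

We keep the outline of~\cite{bw-alloc}. Each process serves its operations from
a private pool and exchanges \emph{batches} of $\Theta(p)$ blocks with a shared
pool. An exchange may take $O(p)$ time, since its work can be spread over $p$
operations. The difficulty lies in the shared pool. Blelloch and Wei make it a
wait-free linearizable stack, using the P-SIM universal
construction~\cite{psim} on top of a simulation of LL/SC from pointer-width
CAS~\cite{bw-llsc}. They then add memory management to this stack, whose nodes
come from the very allocator being built.

Our observation is that the stack does not have to be wait-free. A process
asks for a batch by emptying its inbox, and disposes of one by filling its
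outbox. It then runs a \emph{sweep}, in which it tries to serve everyone's
boxes from a lock-free stack, and it abandons the sweep after $6p$ attempts.
If some other sweep starts and finishes in the meantime, then by induction the
work has been done. If none does, then no process can have made two new
requests, so the stack changes only $O(p)$ times, which is too few to use up
the attempts. The one remaining issue is the ABA problem on the stack, which we
settle with hazard pointers and a two-line loop. Figures~\ref{fig:private}
and~\ref{fig:shared} contain the whole algorithm, and the proof invokes no
outside result.

We fix the model in Section~\ref{sec:model} and credit the earlier techniques
in Section~\ref{sec:related}. Section~\ref{sec:alloc} gives the algorithm and
proves Result~\ref{result:alloc}, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

The model is that of~\cite{bw-alloc}. Processes $1,\dots,p$ communicate through
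shared words, each wide enough for a pointer. Their instructions are
interleaved arbitrarily, and any process may crash. Besides reads and writes
there is \var{CAS(X,old,new)}, which in one atomic step compares \var{X} with
\var{old} and, if they are equal, stores \var{new} in \var{X}. It returns
whether it did so, and in that case we call it \emph{successful}. Time counts
all instructions of the calling process and space counts all words, whether
local or shared. Setting up the initial state is not charged to any operation.

An execution is \emph{linearizable}~\cite{linearizability} if each completed
operation, and some of the pending ones, can be assigned a moment within the
operation so that, in the order of these moments, the operations obey the
sequential specification above.

The user \emph{holds} a block from the response of the \alloc{} that returns it
until the next invocation of \myfree{} on it, and frees only blocks that it
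holds. A held block is live under any choice of linearization points. For
Property~\ref{item:live} we will therefore assume only that the user always
holds fewer than $m-11p^2$ blocks. As in~\cite{bw-alloc}, obtaining more memory
beyond the limit is outside the problem.

\section{Related Work}\label{sec:related}

\subsection{Concurrent Memory Allocation}

Private pools backed by a shared one are standard in lock-based
allocators~\cite{hoard,magazines} and lock-free
ones~\cite{michael-malloc,nbmalloc}. The closest work to ours
is~\cite{bw-alloc}, which contains the only earlier proof of
Result~\ref{result:alloc} that we know of. From it we take the batches of
$\Theta(p)$ blocks, the use of two words of a block to link blocks and batches,
and the spreading of shared work over many operations. As noted there, a
technique of Aghazadeh and Woelfel~\cite{tagging} also gives constant time, but
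with $\Omega(mp^3)$ space.

\subsection{Shared Pool}

Our stack is Treiber's~\cite{treiber}. Helping an allocation by placing memory
in a per-process slot appears in Sundell's wait-free free list~\cite{sundell},
where the number of retries in an operation grows with $p$. Our case
distinction, that either little happens during an operation or another
operation is nested inside it, is borrowed from the snapshot algorithm of Afek
et al.~\cite{snapshot}. What we add is the sweep with a fixed budget and the
count showing that a linear budget suffices.

\subsection{Hazard Pointers}

A pop from Treiber's stack can go wrong if the top node is removed and pushed
again just before the CAS. This is the ABA problem. We prevent it with
Michael's hazard pointers~\cite{hazard}, giving up an attempt when validation
fails, as in the weak LL/SC of~\cite{bw-llsc}. Our procedure \var{trade} is the
pass-the-pointer scan of Correia, Ramalhete and Felber~\cite{orcgc}, which
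builds on pass-the-buck~\cite{ptb}. We make its handover array private and keep
it full, so that each call takes one block and returns one.

\section{Wait-free Fixed-size Memory Allocation}\label{sec:alloc}

We call the first two words of a block \var{next} and \var{below}. A
\emph{batch} is a list of exactly $p$ blocks linked through \var{next}, and it
is named by the address of its first block, its \emph{head}. The \emph{stack}
is a null-terminated list of batches that starts at \var{Top} and is linked
through the \var{below} words of the heads.

Process $i$ has a private pool, which is a local array of capacity $6p$, and an
array of $p$ \emph{spare} blocks. It also has four \emph{slots}: the shared
words \var{In[$i$]} and \var{Out[$i$]} and the local words \var{supply} and
\var{surplus}. A slot is either \emph{empty} (null) or \emph{full} (it names a
batch). Blocks travel between private pools in one direction only:
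\[
\var{pool}\xrightarrow{\var{give}}\var{Out}
\xrightarrow{\var{visit}}\var{surplus}
\xrightarrow{\trypush}\text{stack}
\xrightarrow{\trypop}\var{supply}
\xrightarrow{\var{visit}}\var{In}
\xrightarrow{\var{take}}\var{pool}.
\]
Initially each process $i$ has $p$ blocks in its pool, $p$ spares, and a batch
in \var{In[$i$]}. Its other slots and \var{Hazard[$i$]} are null. Process~$1$
has another $m \bmod p$ blocks in its pool, and the remaining blocks form
batches on the stack.

Each process runs the coroutine \var{background} of Figure~\ref{fig:private},
resuming it for $c$ steps in every \alloc{} and \myfree{}. The constant $c$ is
chosen in Section~\ref{sec:private}. A \emph{step} is one instruction, except
that we count as a single step a pool operation, a local \var{swap}, or a CAS
together with the local assignment that records its success. This grouping is
harmless because each step makes at most one shared access.

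An iteration of \var{background} is a \emph{round}. It makes one
\emph{request}, by emptying \var{In[$i$]} on line~\ref{line:req-in} or filling
\var{Out[$i$]} on line~\ref{line:req-out}, and then runs one \emph{sweep}.
Process $i$ is \emph{ready} if \var{In[$i$]} is full and \var{Out[$i$]} is
empty. Apart from the requests of $i$, the only steps that change these two
words fill an empty \var{In[$i$]} or empty a full \var{Out[$i$]}. Hence a ready
process stays ready until its next request.

The code does not check for the following three events, which we call
\emph{faults}:
\begin{itemize}
\item[(F1)] a process that is not ready calls \var{take} or \var{give};
\item[(F2)] a private pool underflows or overflows;
\item[(F3)] line~\ref{line:top} finds the stack empty.
\end{itemize}
Section~\ref{sec:shared} analyzes the shared pool up to the first fault, and
Section~\ref{sec:private} shows that there is no first fault.

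\begin{figure}[t]
\begin{lstlisting}[name=alg]
thread_local array_stack<Block*> pool;    // capacity 6p

Block* allocate()   { run c steps of background(); return pool.pop(); }
void free(Block* b) { run c steps of background(); pool.push(b); }

void background() {
  while (true) {
    if (pool.size() < 3p) take(); else give();   @\label{line:test}@
    sweep(); } }

void take() {
  b = In[i];
  In[i] = null;                                  @\label{line:req-in}@
  y = b->next;
  repeat p-1 times { z = y->next; pool.push(y); y = z; }
  pool.push(trade(b)); }

void give() {
  b = null;
  repeat p times { y = pool.pop(); y->next = b; b = y; }
  Out[i] = b; }                                  @\label{line:req-out}@
\end{lstlisting}
\caption{Allocate, free and the private pool (code for process $i$).
Undeclared variables are local to the call.}
\label{fig:private}
\end{figure}

\begin{figure}[t]
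\begin{lstlisting}[name=alg]
shared Block *Top, *In[1..p], *Out[1..p], *Hazard[1..p];
thread_local Block *supply, *surplus, *spare[1..p];

void sweep() {
  j = 1;
  for (r = 1; r <= 6p && j <= p; r++) {
    if (supply == null) try_pop();
    else if (surplus != null) try_push();
    else visit(j++); } }

void visit(int j) {              // supply is full, surplus is empty
  if (CAS(In[j], null, supply)) supply = null;                @\label{line:fill}@
  b = Out[j];
  if (b != null && CAS(Out[j], b, null)) surplus = b; }       @\label{line:drain}@

void try_push() {
  t = Top;
  surplus->below = t;
  if (CAS(Top, t, surplus)) surplus = null; }                 @\label{line:push}@

void try_pop() {
  t = Top;                                                    @\label{line:top}@
  Hazard[i] = t;
  if (Top != t) return;                                       @\label{line:validate}@
  u = t->below;                                               @\label{line:below}@
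  if (CAS(Top, t, u)) supply = t; }                           @\label{line:pop}@

Block* trade(Block* x) {
  for (h = 1; h <= p; h++)
    if (Hazard[h] == x) swap(x, spare[h]);
  return x; }
\end{lstlisting}
\caption{The shared pool (code for process $i$).}
\label{fig:shared}
\end{figure}

\subsection{Shared Pool}\label{sec:shared}

A block is \emph{handed out} from the step in which \alloc{} pops it from a
pool until the step in which \myfree{} pushes it onto one. It is \emph{in
transit} if an unfinished \var{take} (including its call to \var{trade}) or
\var{give} has removed it from its previous place and not yet stored it in the
next. We need two facts about the code in Figure~\ref{fig:shared}.

\begin{result}[Shared Pool]\label{result:shared}
The following hold in every finite execution without faults.
\begin{enumerate}
\item Each block is always in exactly one place: handed out, in transit, in one
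  entry of a pool or spare array, in the batch of one slot, or in one batch on
  the stack. The allocator never accesses a block that is handed out.
  \label{item:place}
\item A process is ready whenever it finishes a sweep. \label{item:ready}
\end{enumerate}
\end{result}

\begin{proof}[Proof of Property~\ref{item:place}]
We use induction on the steps of the execution. A \var{next} word is accessed
only by the process that has the block in transit. A \var{below} word is
written only by the process whose \var{surplus} names the block. Such accesses
disturb neither the stack nor a batch in a slot. Pool operations and swaps move
blocks between places, and so do requests, because (F1) does not occur. A
successful CAS on line~\ref{line:fill} or~\ref{line:drain} moves the batch
currently in a full slot to an empty slot. A successful CAS on
line~\ref{line:push} moves a batch onto the stack, because the \var{below} word
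of its head equals \var{Top} at that moment. None of this depends on what the
compared word contained earlier. Only lines~\ref{line:below}
and~\ref{line:pop} remain.

Suppose that process $j$ finds $\var{Top}=t$ on line~\ref{line:validate}. Its
\emph{window} lasts from this read until its CAS on line~\ref{line:pop}, and
throughout the window $\var{Hazard[$j$]}=t$. We claim that $t$ enters no pool
during the window.

When the window opens, $t$ is the head of a batch on the stack. To reach a pool
it must pass through a \var{supply} and an \var{In}, be given to \var{trade},
and be returned by that call or by a later call of the same process. If
iteration $h$ of \var{trade} puts $t$ in \var{spare[$h$]}, then only iteration
$h$ of a later call can take it out. So $t$ skips no iteration: between
entering \var{trade} and being returned, it is the value of \var{x} at the end
of an iteration $h$ for every $h=1,\dots,p$. Within the window this is
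impossible for $h=j$, since that iteration reads $t$ from \var{Hazard[$j$]}. If
$\var{x}\ne t$, it leaves \var{x} alone, and if $\var{x}=t$, it replaces
\var{x} by a spare, which is a different block by the induction hypothesis.
This proves the claim.

Blocks are handed out only from pools, so $t$ is not handed out when
line~\ref{line:below} reads it. Moreover, a block that leaves the stack can
return to it only through a pool. Thus, if the CAS on line~\ref{line:pop}
succeeds, $t$ has been on the stack for the whole window, and its \var{below}
word still equals \var{u}. The CAS therefore moves exactly the top batch into
the empty slot \var{supply}.
\end{proof}

\begin{proof}[Proof of Property~\ref{item:ready}]
We first show that for every completed sweep $S$ and every $j$, some process
executes an entire call \var{visit($j$)} during $S$. We use induction on the
order in which sweeps finish. If another sweep starts and finishes during $S$,
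the induction hypothesis for that sweep provides the visits.

Suppose that none does. Two requests by the same process are separated by an
entire sweep, so at most $p$ requests are made during $S$. Over all processes,
let
\[
\Phi=\#\{\text{empty \var{In} and \var{supply} slots}\}
    +\#\{\text{full \var{Out} and \var{surplus} slots}\},
\]
so that $0\le\Phi\le 4p$. Three kinds of step change a slot.
\begin{itemize}
\item A request empties an \var{In} or fills an \var{Out}, which raises $\Phi$
  by one.
\item A successful CAS in \var{visit} moves a batch from a \var{supply} to an
  \var{In}, or from an \var{Out} to a \var{surplus}, which leaves $\Phi$
  unchanged.
\item A successful CAS on \var{Top} fills a \var{supply} or empties a
  \var{surplus}, which lowers $\Phi$ by one.
\end{itemize}
Hence at most $4p+p=5p$ CAS instructions on \var{Top} succeed during $S$. At
least one succeeds during each completed call to \trypop{} or \trypush{},
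because the call either succeeds itself or finds that \var{Top} has changed
since it read it. So $S$ makes at most $5p$ such calls. Its budget of $6p$
iterations leaves room for $p$ visits, and $S$ itself executes
$\var{visit}(1),\dots,\var{visit}(p)$. This completes the induction.

Now let $S$ be a completed sweep of process $i$, and consider a call
\var{visit($i$)} within it. Process $i$ makes no request during $S$, so during
$S$ nothing empties \var{In[$i$]} or fills \var{Out[$i$]}. After
line~\ref{line:fill}, \var{In[$i$]} is full whether or not the CAS succeeded.
After line~\ref{line:drain}, \var{Out[$i$]} is empty: the visitor found it
empty, emptied it, or failed because another process had emptied it. Thus $i$
is ready at the end of the visit, and still ready at the end of $S$.
\end{proof}

\subsection{Private Pools}\label{sec:private}

A round consists of at most three loops, each with at most $6p$ iterations of
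constant cost. Choose an absolute constant $c$ such that every round has at
most $cp$ steps. We regard a round as lasting from its size test on
line~\ref{line:test} until the next such test. Then \alloc{} and \myfree{}
access the pool at most $p$ times during a round. Indeed, consecutive accesses
are separated by $c$ background steps, so $p+1$ of them would require $cp$
steps in addition to the test. No such access precedes the first test.

We claim that every round starts with a pool size $n$ satisfying $p\le n<5p$.
This is true of the first round, and each round preserves it.
\begin{itemize}
\item If $p\le n<3p$, then \var{take} adds $p$ blocks. The size stays in
  $[n-p,\,n+2p]$ during the round and ends in $[n,\,n+2p]$.
\item If $3p\le n<5p$, then \var{give} removes $p$ blocks. The size stays in
  $[n-2p,\,n+p]$ during the round and ends in $[n-2p,\,n]$.
\end{itemize}
In particular, no pool operation takes the size below $0$ or above $6p-1$. The
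upper bounds remain valid if the process's blocks in transit are counted as
part of its pool. This argument only counts pool operations, so it applies up
to and including the step of a first fault.

\begin{proof}[Proof of Result~\ref{result:alloc}]
Consider an execution in which the user always holds fewer than $m-11p^2$
blocks, and suppose that it has a first fault. Result~\ref{result:shared}
applies to everything before that fault. The fault is not (F1), because a
process is ready initially and after each of its sweeps, and stays ready until
its next request. It is not (F2), by the bounds just proved. To exclude (F3),
we count the blocks that are neither on the stack nor held by the user. Each
process accounts for at most $6p-1$ blocks in its pool or in transit, $p$
spares, $4p$ blocks in its slots, and one block that is the argument or the
result of its pending operation. The total is at most $11p^2$, so some block is
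on the stack. Hence there are no faults.

Linearize each \alloc{} at its \var{pool.pop} and each \myfree{} at its
\var{pool.push}, omitting pending operations that have not reached this step.
The live blocks are then exactly those handed out. By
Property~\ref{item:place} of Result~\ref{result:shared}, a block in a pool is
not handed out, so every \alloc{} returns an available block. This proves
Property~\ref{item:live}. Since a held block is handed out, the allocator also
never accesses a block that the user holds.

Property~\ref{item:ref} is immediate. Property~\ref{item:time} holds because an
operation consists of $c$ background steps and one pool operation. For
Property~\ref{item:space}, there are $3p+1$ shared words, and each process has
$7p$ words for its pool and spares and $O(1)$ words for everything else,
including the state of its coroutine. For Property~\ref{item:atomics}, every
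shared access is a read, write or CAS of a block address or null. The local
counters fit in a word, since $m>11p^2$ blocks are addressable. If words that
support CAS may not be written directly, the writes on
lines~\ref{line:req-in} and~\ref{line:req-out} can be replaced by CAS
instructions. These always succeed, because no other process changes the slots
of a ready process.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a lock-free stack, hazard pointers and a sweep with a fixed
budget suffice for the bounds of Blelloch and Wei. The algorithm was designed
for a short proof. For example, it keeps exchanging batches even when a private
pool is balanced, and we make no claim about its speed in practice. It would be
interesting to know whether constant time is possible with $o(p^2)$ additive
space overhead.

\end{document}
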